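# The Value of Prediction for Delay-Constrained Wireless Transmissions with Continuous Channel States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter saves power by waiting for good channel states, and it saves more if it can predict its channel and its traffic. We determine how much more, for a single link with an unlimited buffer, bounded arrivals and a convex energy function. First, for any stationary ergodic channel and traffic, we give an exact formula for the optimal delay-power tradeoff under full prediction. An explicit deterministic policy is optimal at each price of delay. Second, we consider large average delay $D$, for continuous channel states with a regular density and for nondegenerate, geometrically uniformly mixing inputs. Full prediction then divides the delay at a given power by a factor that tends to $2.5425\ldots$, whatever the fading law, the traffic and the energy function. Finally, we find the prediction horizon that is needed in this regime. A horizon of $o(D^2)$ slots gains nothing at leading order, a horizon of $\nu D^2$ slots saves a fraction of order $\min\{\sqrt\nu,1\}$ of the excess power, and a horizon much longer than $D^2$ gives the whole gain.

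## I. Introduction

Wireless devices must deliver their data quickly and with little energy. Cross-layer scheduling balances these goals by adapting the rate to the queue and to the channel. Predicting the channel and the traffic can improve the balance. A designer therefore needs to know what the best possible predictor would gain, and how far ahead it would have to see.

Scheduling without prediction is studied in [1]–[4]. In [1], Berry and Gallager showed that the power needed above its minimum is at least of order $D^{-2}$ at average delay $D$. In [2], Neely attained this order up to logarithmic factors. Different laws for finitely many channel states and rates were obtained in [3]. In [4], the square-root law was proved without logarithms for a queue with controlled arrivals.

Knowledge of the future is studied in [5]–[9]. In [5], [6], optimal offline schedules were computed for given realizations under deadline constraints. In [7], Spencer, Sudan and Xu showed that future information reduces the heavy-traffic delay in admission control from logarithmic to bounded, and that a logarithmic horizon suffices. The necessity of such a horizon was shown in [8]. In [9], causal and noncausal tracking of a Brownian path within a strip were compared. To our knowledge, neither the average-delay tradeoff of a fading link with prediction nor the required horizon has been determined.

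Our starting point is [10], where Wu and Chen replaced discrete channel states by continuous ones and showed that deterministic policies approach the optimal tradeoff. The distinction turns out to be decisive for prediction. With discrete states, full prediction typically reaches the minimum power at a bounded delay, as in [7]. With continuous states it cannot.

In this paper, we first express the whole tradeoff under full prediction through the expected maximum of one random walk (Theorem 1). This requires only stationarity and ergodicity of the inputs. Then, under conditions (C1) and (C2) of Section II, we prove that as $D\to\infty$ the excess power with a horizon of $w$ slots is asymptotic to
$$
1.8936\ldots\,\frac{\kappa}{(\lambda D)^2}\quad\text{if } w\ll D^2,\qquad\quad 0.2929\ldots\,\frac{\kappa}{(\lambda D)^2}\quad\text{if } w\gg D^2 .
$$
Here $\lambda$ is the arrival rate and $\kappa$ is explicit. We also find the order of the gain when $w$ is proportional to $D^2$ (Theorem 2). Thus a useful predictor must see far beyond the time that a packet spends in the queue.

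Several tools are borrowed. Our schedule is a water-filling in the spirit of [5], [6], and we analyze it with the switching relation of isotonic regression [11]. Its limit is the Brownian motion with parabolic drift of [12], [13]. The constant for $w=0$, which we derive for the comparison, comes from a drift control problem of the kind studied in [14]. Our converse uses test functions in the manner of Donsker and Varadhan [15].

## II. System Model

We consider the link of [10], with an unlimited buffer and a convex energy function.

In the network layer, $a[n]\in\{0,\dots,A\}$ packets arrive at the beginning of slot $n$, with mean $\lambda$. In the data link layer, $s[n]\in\{0,\dots,S\}$ packets are sent, where $0<\lambda<S$. The backlog left after slot $n$ is
$$
r[n]=r[n-1]+a[n]-s[n]\ge0,\qquad r[0]=0 .
$$
In the physical layer, sending $s$ packets at channel gain $h>0$ takes energy $\xi(s)/h$. We assume that $\xi(0)=0$ and that $\beta_j=\xi(j)-\xi(j-1)$ is positive and nondecreasing in $j$. The input $(a[n],h[n])_{n\in\mathbb Z}$ is stationary and ergodic.

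Let $\mathcal F_n$ be generated by the input up to slot $n$ and by independent private randomness. A policy has *horizon* $w\in\{0,1,\dots,\infty\}$ if $s[n]$ is $\mathcal F_{n+w}$-measurable. The case $w=0$ is causal scheduling. The case $w=\infty$ is full prediction, and it includes every policy that uses a noisy or partial predictor.

Write $\langle X\rangle=\lim_T T^{-1}\sum_{n=1}^T\mathbb EX[n]$, with the limit taken along a fixed free ultrafilter if it does not otherwise exist. The average power is $\langle\xi(s)/h\rangle$. By Little's law, the average delay is $\langle r+s\rangle/\lambda$. We consider only policies with finite delay. Since
$$
r[T]^2\le 2A\sum_{n\le T}r[n],\tag{1}
$$
they have $\langle s\rangle=\lambda$, and their delay is $1+\langle r\rangle/\lambda$. Let $P_w(D)$ be the infimum of the power over policies with horizon $w$ and delay at most $D$.

Each slot offers $S$ transmission *opportunities*, with prices $\beta_j/h$. For a *water level* $x\in\mathbb R$, let
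$$
s_x(h)=\#\{j:\beta_j/h\le x\},\qquad m(x)=\mathbb E\,s_x(h).
$$
Choose $\theta$ with $m(\theta-)\le\lambda\le m(\theta)$. The water-filling power at rate $\lambda$ is $P_{\min}=\theta\lambda-\int_0^\theta m(x)\,dx$. Define the *loss*
$$
\ell(s,h)=\xi(s)/h-\theta s+\int_0^\theta s_x(h)\,dx\ \ge 0 .
$$
It is convex in $s$ and vanishes at $s_\theta(h)$. The power of a policy equals $P_{\min}+\langle\ell\rangle$.

For a price of delay $\eta>0$, let $J_w(\eta)$ be the infimum of the *cost* $\langle\ell+\eta r\rangle$. An initial coin toss mixes two policies, so $P_w$ is convex. Hence, in the interior of the set where $P_w$ is finite,
$$
P_w(D)-P_{\min}=\sup_{\eta>0}\{J_w(\eta)-\eta\lambda(D-1)\}.\tag{2}
$$

The large-delay results need two more conditions.

**(C1)** There are $C$ and $\rho<1$ such that $|\Pr\{E\mid\mathcal F_n\}-\Pr\{E\}|\le C\rho^k$ for every event $E$ determined by the input from slot $n+k$ on.

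**(C2)** The gain has a density $f_H$ that is continuous at the thresholds $\beta_j/\theta$ and positive at one of them. Moreover, $\zeta[n]=a[n]-s_\theta(h[n])$ satisfies $\sigma^2=\lim_k k^{-1}\operatorname{Var}\sum_{n=1}^k\zeta[n]>0$.

Condition (C1) covers i.i.d. inputs, including Rayleigh block fading, and uniformly ergodic Markov inputs. Under (C2), we put
$$
\chi=m'(\theta)=\theta^{-2}\sum_j\beta_jf_H(\beta_j/\theta)>0,\qquad \kappa=\frac{\sigma^4}{2\chi}.
$$

## III. A Deterministic Policy is Optimal under Full Prediction

In this section, we construct a schedule, show that it is feasible and optimal, and compute its cost. Conditions (C1) and (C2) are not needed for this.

Fix $\eta>0$. For $y\in\mathbb R$, define a two-sided walk by
$$
Y_y(0)=0,\qquad Y_y(n)-Y_y(n-1)=s_{y-\eta n}(h[n])-a[n].\tag{3}
$$
It compares the arrivals with the service offered by a water level that falls by $\eta$ in every slot. Since $0<\lambda<S$, the ergodic theorem gives $Y_y(n)\to-\infty$ as $n\to\pm\infty$. Let $\tau(y)$ be the last maximizer of $Y_y$.

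The increments in (3) are nondecreasing and right-continuous step functions of $y$. Therefore $\tau$ is nondecreasing and right-continuous. By stationarity, $\tau(y+\eta)$ has the law of $\tau(y)+1$, so $\tau(y)\to\pm\infty$ as $y\to\pm\infty$. The nonempty intervals $(\tau(y-),\tau(y)]$ thus partition $\mathbb Z$. For $n$ in such an interval, we define
$$
\begin{aligned}
x[n]&=y-\eta n,\\
r^*[n]&=\min\{Y_{y-}(\tau(y-))-Y_{y-}(n),\ \ Y_y(\tau(y))-Y_y(n)\},
\end{aligned}\tag{4}
$$
and $s^*[n]=a[n]+r^*[n-1]-r^*[n]$. The construction commutes with time shifts, so these processes are stationary and ergodic. It also gives the switching relation
$$
x[n]+\eta n\le y\iff n\le\tau(y).\tag{5}
$$

**Lemma 1.** *For every $n$, we have $r^*[n]\ge0$ and*
$$
s_{x[n]-}(h[n])\le s^*[n]\le s_{x[n]}(h[n]).\tag{6}
$$
*Moreover, $x[n+1]-x[n]+\eta\ge0$, with equality if $r^*[n]>0$.*

*Proof.* Both terms of the minimum in (4) are nonnegative on $[\tau(y-),\tau(y)]$. The first vanishes at the left end and the second at the right end, so the definitions on adjacent intervals agree. An increment of the minimum lies between the increments of the two terms, which gives (6). Finally, $x[n]+\eta n$ is nondecreasing, and it changes only after the end of an interval, where $r^*=0$. ∎

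Write $\ell^*[n]=\ell(s^*[n],h[n])$ and $\tilde x[n]=x[n]-\theta$.

**Lemma 2.** $J_\infty(\eta)=\mathbb E\{\ell^*[0]+\eta r^*[0]\}$.

*Proof.* Start from an empty queue and send $s^*[n]$ packets, or all available packets if there are fewer. This keeps $r\le r^*$ and uses no more energy than $s^*$. Since $r^*$ is stationary with bounded increments, $\mathbb Es^*[0]=\lambda$. This proves the upper bound.

Now take any policy and put $d=r-r^*$. By (6), $s^*[n]$ minimizes $\ell(s,h[n])-\tilde x[n]s$. By Lemma 1, $(\tilde x[n+1]-\tilde x[n]+\eta)\,d[n]\ge0$. Together these give
$$
\ell(s[n],h[n])+\eta r[n]\ \ge\ \ell^*[n]+\eta r^*[n]+\tilde x[n]d[n-1]-\tilde x[n+1]d[n].
$$
Sum over $1\le n\le T$ and divide by $T$. The boundary terms tend to zero in probability, by stationarity and (1). The left side is nonnegative, so the ergodic theorem and Fatou's lemma give the lower bound. ∎

**Lemma 3.** $\displaystyle \mathbb E\{\ell^*[0]+\eta r^*[0]\}=\int_\theta^{\theta+\eta}\mathbb E\max_{n\in\mathbb Z}Y_y(n)\,dy$.

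*Proof.* Let $g[n]=\int_{x[n]}^\theta(s_u(h[n])-a[n])\,du$. By (6), $\ell^*[n]=g[n]+\tilde x[n](s^*[n]-a[n])$. Lemma 1 then gives
$$
\ell^*[n]+\eta r^*[n]=g[n]+\tilde x[n]r^*[n-1]-\tilde x[n+1]r^*[n].\tag{7}
$$
Put $j(y)=\lfloor(y-\theta)/\eta\rfloor$ and
$$
Q(n,y)=\big(Y_y(n)-Y_y(n-1)\big)\big(\mathbb I\{n\le\tau(y)\}-\mathbb I\{n\le j(y)\}\big).
$$
By (5), $\int Q(n,y)\,dy=g[n]$. On the other hand,
$$
\sum_nQ(n,y)=\max_nY_y(n)-Y_y(j(y))=:M(y)\ge0 .
$$

Suppose that $Q(n,y)\ne0$ and that exactly one of $n$ and $j(y)$ is negative. Then $|n|\le|\tau(\theta)|$, and $y$ lies between $\theta$ and $x[0]$. The total of $|Q|$ over these pairs is therefore finite. The corresponding total at the cut $T$ in place of $0$ has the same law.

With (7), it follows that
$$
\sum_{n=0}^{T-1}(\ell^*[n]+\eta r^*[n])-\int_\theta^{\theta+\eta T}M(y)\,dy
$$
is bounded in probability. Both terms are sums of $T$ consecutive members of nonnegative stationary ergodic sequences. Dividing by $T$ proves the lemma. ∎

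**Theorem 1.** *For every stationary ergodic input in the model of Section II and every $\eta>0$,*
$$
J_\infty(\eta)=\int_\theta^{\theta+\eta}\mathbb E\max_{n\in\mathbb Z}Y_y(n)\,dy .\tag{8}
$$
*When this value is finite, it is attained by the deterministic schedule (4). Together, (2) and (8) give the optimal delay-power tradeoff under full prediction.*

*Proof.* This follows from Lemmas 1–3. ∎

Formula (8) shows what happens with discrete channel states. Suppose that (C1) holds and $m(\theta-)<\lambda<m(\theta)$. A finite-state channel satisfies these inequalities at all but finitely many loads. The walk (3) then drifts downward on both sides of the origin, at a rate bounded away from zero. By (F1) below, $J_\infty(\eta)\le C\eta$. Hence $P_\infty(D)=P_{\min}$ for all $D\ge1+C/\lambda$.

## IV. The Gain of Prediction is Universal

From now on we assume (C1) and (C2) and let $\eta\to0$. We first treat long horizons, then causal scheduling, and then short horizons. Put
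$$
L=(\kappa/\eta)^{1/3},\qquad G_w=L^2J_w(\eta)/\kappa .
$$
The normalized cost of a policy is $L^2\langle\ell\rangle/\kappa+\langle r\rangle/L$. The letters $c,C$ denote positive constants that do not depend on $\eta$.

Let $W$ be a two-sided standard Brownian motion, and let $-\gamma_0$ be the first zero of the Airy function $\operatorname{Ai}$. Our two constants are
$$
\gamma_0=2.338107\ldots,\qquad \gamma_\infty=\mathbb E\max_t\{W(t)-t^2/4\}=1.255124\ldots
$$
The second value follows by scaling from $\mathbb E\max_t\{W(t)-t^2/2\}=0.996193\ldots$ [13].

We use three standard consequences of (C1). Let $X_k$ be a sum, over slots $n+1,\dots,n+k$, of centered and uniformly bounded functions of the input in one slot.

* **(F1)** Given $\mathcal F_n$, the mean of $X_k$ is at most $C$ times the bound on the terms in absolute value, and $\Pr\{\max_{j\le k}|X_j|\ge z\}\le Ce^{-cz^2/k}$. If the terms instead have means at most $-\delta$, the partial sums from either end exceed $z$ with probability at most $Ce^{-c\delta z}$.
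* **(F2)** $\operatorname{Var}X_k$ is at most $C$ times the sum of the variances of the terms.
* **(F3)** If all terms use the same function, with long-run variance $\bar\sigma^2$, then $\mathbb E\{X_k^2\mid\mathcal F_n\}=\bar\sigma^2k+O(1)$. Also $X_{\lfloor kt\rfloor}/\sqrt k\Rightarrow\bar\sigma W(t)$, even conditionally on $\mathcal F_n$.

For (F1), add to $X_k$ the bounded sum of the conditional means of all later terms. This gives a martingale with bounded increments. Azuma's inequality and a dyadic splitting of the interval then apply. Facts (F2) and (F3) follow from the covariance inequalities and the invariance principle in [16, §20].

Some policies below *offer* a rate and send fewer packets if the queue runs out. Each unfilled place increases the loss by at most $\theta$.

**Lemma 4.** *We have $G_\infty\to\gamma_\infty$. Moreover, $\sigma^2L(x[0]-\theta)/\kappa$ converges in law to $\arg\max_t\{W(t)-t^2/4\}$, which has a rescaled Chernoff distribution.*

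*Proof.* Take any $y=y(\eta)\in[\theta,\theta+\eta]$. Split the increment in (3) into $-\zeta[n]$, the mean $m(y-\eta n)-\lambda$, and a centered remainder. For $|n|=O(L^2)$, the sum of the remainders is $o(L)$ in probability by (F2), and uniformly so by (F1). Since $m'(\theta)=\chi$ and $\chi\eta L^3=\sigma^4/2$, (F3) gives
$$
L^{-1}Y_y(\lfloor tL^2/\sigma^2\rfloor)\Rightarrow W(t)-t^2/4
$$
on compact intervals.

For $|n|\ge2$, we have $\mathbb EY_y(n)\le-c\min\{\eta n^2,|n|\}$. By (F1), for $j,z\ge0$,
$$
\Pr\Big\{\max_{2^jL^2\le|n|\le2^{j+1}L^2}Y_y(n)\ge zL\Big\}\le Ce^{-c(z+2^j)} .
$$
Hence $\max Y_y/L$ is uniformly integrable and $\tau(y)/L^2$ is tight. The first claim now follows from (8).

The limiting maximizer is almost surely unique and has a symmetric continuous law [11], [12]. The second claim therefore follows from (5), because $\tau(y+\eta k)$ has the law of $\tau(y)+k$. ∎

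**Lemma 5.** *If $w/L^2\to\infty$, then $G_w\to\gamma_\infty$, and deterministic policies attain the limit.*

*Proof.* Since $G_w\ge G_\infty$, only the upper bound is needed. Divide time into frames of $F=\min\{w,\lfloor L^3\rfloor\}$ slots, and let $B=\lceil L(F/L^2)^{1/5}\rceil$. Then $B^2\le F$ for small $\eta$.

Number the slots of a frame $1,\dots,F$. For $\delta=j/B$ with $j\in\{1,\dots,B\}$, let $R^\pm(n)=\sum_{k=1}^n(a[k]-s_{\theta\mp\delta}(h[k]))$, and put
$$
\begin{aligned}
U_1(n)&=B+R^+(n), & U_2(n)&=B-1+R^-(n)-R^-(F),\\
V_1(n)&=B+R^-(n), & V_2(n)&=B-1+R^+(n)-R^+(F).
\end{aligned}
$$
Call $j$ good if $U_1,U_2\ge0$ throughout the frame, $U_1(F)\ge B-1$ and $U_2(0)\ge B$. By (F1), a given $j$ fails with probability at most $Ce^{-cj}$, conditionally on the earlier frames.

For the smallest good $j$, consider the path
$$
\min\{U_1,\ U_2,\ \max\{r^*,V_1,V_2\}\}.
$$
It is nonnegative and runs from $B$ to $B-1$. Its rate in each slot lies between the smallest and the largest of $s^*$, $s_{\theta-\delta}$ and $s_{\theta+\delta}$. By convexity, its total loss exceeds that of $s^*$ by at most $\delta\sum_k(s_{\theta+\delta}-s_{\theta-\delta})(h[k])$. For fixed $j$, this quantity has root mean square at most $Cj^2F/B^2$. By Cauchy–Schwarz, the expected extra loss is $O(F/B^2)$.

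The path exceeds $r^*$ by at most $V_1^++V_2^+$, which is largest for $j=1$. By (F1), the expected sum of this excess over the frame is $O(B^3)$.

The policy is now as follows. If some $j$ is good, it offers the rates of a cheapest feasible path from $B$ to $B-1$. Otherwise it offers $s_\theta(h)$. Both choices use only the input of the current frame.

Let $Z$ be the amount by which the true backlog exceeds $B$ at the start of a frame. In a frame with a good $j$, the true backlog stays below the planned path plus $Z$, and the next value $Z'$ is at most $(Z-1)^+$. Other frames have conditional probability at most $Ce^{-cB}$ and give $Z'\le Z+AF$. Thus the conditional mean of $Z'^2-Z^2$ is at most $2-Z$, and $Z$ has long-run mean at most $2$. There are also at most two unfilled places per frame on average. Therefore
$$
J_w\le J_\infty+C\big(B^{-2}+\eta B^3/F+1/F+\eta\big)=J_\infty+o(L^{-2}).\qquad∎
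$$

For $y>0$, let $\varphi(y)=\operatorname{Ai}(y-\gamma_0)$ and $p_0=-\varphi'/\varphi$. The Airy equation gives
$$
p_0'-p_0^2+y=\gamma_0 .\tag{9}
$$
Since $\varphi$ is concave on $(0,\gamma_0)$ and decreasing afterwards, $p_0(y)\ge-1/y$. Also $p_0(y)=-1/y+O(y)$ as $y\to0$. As $y\to\infty$, we have $p_0\sim\sqrt y$ and $2p_0p_0'\to1$.

**Lemma 6.** *There are deterministic causal policies with normalized cost at most $\gamma_0+o(1)$.*

*Proof.* Fix $\alpha>1$ and a large $y_1$. Let $v(y)=p_0(\min\{y,y_1\})$. Let $p=\alpha p_0$ on $(0,y_1]$, continued along its tangent line. Then
$$
p'-2vp+v^2+y\le\alpha\gamma_0-c_\alpha(y+y^{-2})\tag{10}
$$
for some $c_\alpha>0$. Indeed, up to $y_1$ the left side equals $\alpha\gamma_0-(\alpha-1)(p_0^2+y)$ by (9). Beyond $y_1$, its slope is $1-2\alpha p_0(y_1)p_0'(y_1)<0$.

Fix a large $K$. The policy works in rounds. At the start of a round, put $d=r+K$, $y=d/L$ and $\hat d=\min\{d,L\}$. For the next $M=\lceil\hat d^{3/2}\rceil$ slots, offer $s_{\theta+t}(h)$, where
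$$
t=\frac{\sigma^2v(y)}{\chi L}=O(1/\hat d).
$$
Let $\Delta$ be the arrivals minus the offered service in the round, and let $I$ be the number of unfilled places. The next value of $d$ is $d+\Delta+I$.

In the estimates for one round, expectations are conditional on the past, and $o(\cdot)$ refers to $K\to\infty$, uniformly in $L\ge K$. By (F1)–(F3),
$$
\mathbb E\Delta=-M\sigma^2v/L+o(M/\hat d),\qquad \mathbb E\Delta^2=\sigma^2M+o(M),\qquad \mathbb E|\Delta|^3=O(M^{3/2}).
$$
The expected loss of the offered rates plus the expected holding cost is at most $M\kappa L^{-2}(v^2+y)+o(M/\hat d^2)$.

Let $f'=p$, and define
$$
V(d)=(\sigma^2/\chi)f(d/L)+16\theta K^{3/2}d^{-1/2}.
$$
This function is bounded below. For large $L$, it satisfies $V'\le-\theta$ on $(0,4K]$ and $|V'|\le C(1+d/L^2)$ on $[K,\infty)$.

The partial sums of $\Delta$ leave $[-\hat d/2,\hat d/2]$ with probability at most $Ce^{-c\sqrt{\hat d}}$. This event contributes $o(M(1+y)/\hat d^2)$ to the expectation of $\theta I$ plus the change of $V$. Outside this event, $I>0$ forces $d<2K$ and $d+\Delta+I<4K$, so
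$$
V(d+\Delta+I)+\theta I\le V(d+\Delta).
$$

We now apply Taylor's formula to $V(d+\Delta)-V(d)$. The first term of $V$ contributes
$$
M\kappa L^{-2}(p'-2vp)+o\big(M(1+y)/\hat d^2\big).
$$
For $y\le1$, the second term contributes $16\theta K^{3/2}\sigma^2Md^{-5/2}\big(\tfrac12yv(y)+\tfrac38+o(1)\big)$. This is negative for $y$ below a fixed $y_0>0$. For $y\ge y_0$, its contribution is at most $C_KML^{-5/2}$.

Since $(1+y)/\hat d^2\le2(y+y^{-2})/L^2$, the slack in (10) absorbs all the $o(\cdot)$ terms for large $K$. The expected cost of a round plus the expected change of $V$ is then at most $M\kappa L^{-2}(\alpha\gamma_0+C_KL^{-1/2})$. Sum over the rounds, and let $\alpha\downarrow1$ slowly enough as $\eta\to0$ that $K=o(L)$ and $C_KL^{-1/2}\to0$. ∎

For the converse, let $w<\infty$, put $M=\lfloor L^{3/2}\rfloor$, and define
$$
z[n]=\frac1L\Big(r[n]+\sum_{k=n+1}^{n+w}\zeta[k]\Big),\qquad u[n]=\frac{L}{\sigma^2M}\sum_{k=n+1}^{n+M}\big(s[k]-s_\theta(h[k])\big).
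$$
Thus $z[n]$ is the scaled backlog forecast at the end of the horizon. It is $\mathcal F_{n+w}$-measurable, and $\langle z\rangle=\langle r\rangle/L$. Write $H_p(y)=p'(y)-p(y)^2+y$.

**Lemma 7.** *Consider policies with finite horizons and bounded normalized cost $G$. For every $p\in C_c^\infty(\mathbb R)$ and every uniformly bounded random sequence $e[n]$,*
$$
G\ge\langle H_p(z)\rangle+\langle2e\,(u-p(z))-e^2\rangle-o(1).
$$

*Proof.* For all $s,h,t$, we have $t(s-s_\theta(h))\le\ell(s,h)+\psi_h(t)$, where $\psi_h(t)=\int_0^t(s_{\theta+x}(h)-s_\theta(h))\,dx$.

Take $t=\sigma^2v/(\chi L)$. For fixed $v$, the variable $\psi_h(t)$ has mean $(\kappa v^2+o(1))/L^2$ and variance $O(L^{-3})$. By (F2) and $M\gg L$, its average over $M$ slots, multiplied by $L^2/\kappa$, tends to $v^2$ in mean. Since $\psi_h$ is monotone on each side of zero, the supremum of the error over bounded $v$ also tends to zero in mean. Hence, for every uniformly bounded random sequence $v[n]$, adapted or not,
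$$
L^2\langle\ell\rangle/\kappa\ge\langle2vu-v^2\rangle-o(1).\tag{11}
$$
The choice $v=K\operatorname{sgn}(u)\,\mathbb I\{|u|>K\}$ gives
$$
\langle|u|\,\mathbb I\{|u|>K\}\rangle\le C/K+o(1).\tag{12}
$$

Put $\delta=\sigma^2M/L^2$. Then $z[n+M]=z[n]+N-\delta u[n]$, where $LN$ is the sum of $\zeta$ over the $M$ slots after slot $n+w$. Given $\mathcal F_{n+w}$, the variable $N$ has mean $O(1/L)=o(\delta)$, second moment $\delta+o(\delta)$ and third absolute moment $o(\delta)$.

Let $f'=p$. Since $f$ is bounded, $f(z[n+M])-f(z[n])$ has average zero. Taylor's formula therefore gives
$$
0=\tfrac12\langle p'(z)\rangle-\langle p(z)u\rangle+O\big(\langle|u|\min\{1,|N|+\delta|u|\}\rangle\big)+o(1).
$$
The third term tends to zero by (12). Taking $v=p(z)+e$ in (11) proves the lemma. ∎

Unlike the backlog, the forecast $z$ can be negative. The next lemma bounds what a policy can gain from this.

**Lemma 8.** *If $\sigma^2w/L^2\to\omega\in[0,\infty)$, then $\liminf G_w\ge\gamma_0-C\sqrt\omega$.*

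*Proof.* Since $G_w$ is nonincreasing in $w$, we may assume that $\omega>0$ and that $w=kM$ for an integer $k$. Put $\varepsilon=K\sqrt\omega$, where $K$ is a large constant chosen below. We may assume $\varepsilon\le1/2$, since otherwise the claim follows from $G_w\ge0$.

Let
$$
\tilde p(y)=p_0(y+\varepsilon)-\frac{\varepsilon^2}{8(y+\varepsilon)^3}.
$$
By (9) and $p_0(y)\ge-1/y$,
$$
H_{\tilde p}(y)\ge\gamma_0-\varepsilon+\frac{\varepsilon^2}{16(y+\varepsilon)^4}\qquad\text{for } y\ge-\varepsilon/2 .
$$
Multiply $\tilde p$ by a smooth cutoff that equals $1$ on $[-\varepsilon/2,\varepsilon^{-2}]$ and vanishes outside $[-3\varepsilon/4,2\varepsilon^{-2}]$. Call the result $p_\varepsilon$, and put $g(y)=(1+y^+/\varepsilon)^{-4}$. With absolute constants, $|p_\varepsilon|\le C/\varepsilon$ and
$$
H_{p_\varepsilon}(y)\ge\gamma_0-C\varepsilon+\frac{g(y)}{16\varepsilon^2}-\frac C{\varepsilon^2}\,\mathbb I\{y<-\varepsilon/2\}-y^- .\tag{13}
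$$

Let $b=K^2/(8\varepsilon)$. Let $E[n]$ be the indicator that the average of $u-p_\varepsilon(z)$ over the times $n,n+M,\dots,n+(k-1)M$ is at least $b$. In Lemma 7, take $e[n]=(b/k)\sum_{j=0}^{k-1}E[n-jM]$. Then $\langle e(u-p_\varepsilon(z))\rangle\ge b^2\langle E\rangle\ge\langle e^2\rangle$, so
$$
G\ge\langle H_{p_\varepsilon}(z)\rangle+b^2\langle E\rangle-o(1).\tag{14}
$$

Now let $N=L^{-1}\sum_{j=n+w+1}^{n+2w}\zeta[j]$. Since $r[n+w]\ge0$, we have $z[n+w]\ge N$. In particular, $\langle z^-\rangle\le C\varepsilon$.

If $E[n]=0$ and $K$ is large, the average of $u$ is at most $2b$. For small $\eta$, this gives $z[n+w]\ge z[n]+N-\varepsilon/2$. Thus $E[n]=0$ and $z[n+w]<-\varepsilon/2$ together force
$$
N<-\max\{\varepsilon/2,\ z[n]\}.
$$
By (F1), given $\mathcal F_{n+w}$ this has probability at most $C\exp(-cK^2(1+z[n]^+/\varepsilon)^2)\le CK^{-4}g(z[n])$. Therefore
$$
\langle\mathbb I\{z<-\varepsilon/2\}\rangle\le\langle E\rangle+CK^{-4}\langle g(z)\rangle .
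$$

Substitute this bound and (13) into (14). For a large $K$ that does not depend on $\omega$, the coefficients of $\langle E\rangle$ and $\langle g(z)\rangle$ are nonnegative. Hence $G\ge\gamma_0-C\varepsilon-o(1)$. ∎

**Lemma 9.** *If $\sigma^2w/L^2\to\omega\in(0,\infty)$, then $\limsup G_w\le\gamma_0-c\min\{\sqrt\omega,1\}$.*

*Proof.* By monotonicity in $w$, it suffices to treat small $\omega$. We improve the policies of Lemma 6.

We first find their backlog distribution. Let $\mu$ be a weak limit of the long-run law of $r/L$. Lemma 7 with $w=0$ gives $\int H_p\,d\mu\le\gamma_0$ for all $p\in C_c^\infty(\mathbb R)$. Taking $p=p_\varepsilon$ and letting $\varepsilon\to0$ in (13) shows that $\mu\{0\}=0$.

Next take $p=p_\varepsilon+tk$ with $k\in C_c^\infty(0,\infty)$. Letting $\varepsilon\to0$ gives $t\int(k'-2p_0k)\,d\mu\le t^2\int k^2d\mu$ for every real $t$. Hence $\int(k\varphi^2)'\varphi^{-2}d\mu=0$, and $\mu$ has a density proportional to $\varphi^2$.

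Now put $\varepsilon=10\sqrt\omega$ and divide time into frames of $w$ slots. In each frame, the new policy simulates the causal policy and then uses a cheapest feasible path with the same endpoints. This never increases the cost.

For a suitable offset of the frames, a fraction at least $c\varepsilon^3$ of them start with $r/L\in[3.9\varepsilon,4.1\varepsilon]$. We may also require that the round in progress began within $o(L)$ of this backlog, since by (F1) this fails with vanishing frequency.

Write prices and water levels as $\theta+\sigma^2v/(\chi L)$. By (C1), (F2) and (F3), the following two events hold together in such a frame with conditional probability at least an absolute constant.

* The partial sums of $\zeta/L$ stay within $0.1\varepsilon$ of the broken line that equals $0$ on the first third of the frame, equals $-3\varepsilon$ on the last third, and is linear in between.
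* In each third, and for each of the ranges of $v$ used below, the number of opportunities is $(1+o(1))\,\omega L/3$ times the length of the range.

At most $0.05\varepsilon L$ opportunities then have $|v|\le2/\varepsilon$. By induction over the slots, the causal water level stays in this range, and $r/L$ stays within $0.3\varepsilon$ of $4\varepsilon$ plus the broken line. Since $p_0(y)=-1/y+O(y)$, the causal policy uses every opportunity with $v\le-0.3/\varepsilon$ in the first third. It skips every opportunity with $v>-0.7/\varepsilon$ in the last third.

Postpone $\lfloor\omega L/(40\varepsilon)\rfloor$ transmissions from opportunities with $\varepsilon v\in(-0.4,-0.3]$ in the first third to opportunities with $\varepsilon v\in(-0.7,-0.6]$ in the last third. This preserves feasibility and the endpoints. Each postponement saves energy at least $0.4\kappa/(\sigma^2L\varepsilon)$ and adds holding cost at most $\eta w=(1+o(1))\kappa\omega/(\sigma^2L)$.

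For small $\omega$, the net saving per slot of the frame is at least $c\kappa/(L\varepsilon)^2$. Multiplying by the frequency $c\varepsilon^3$ proves the lemma. ∎

Define
$$
\Gamma_0=\tfrac4{27}\gamma_0^3=1.8936\ldots,\qquad \Gamma_\infty=\tfrac4{27}\gamma_\infty^3=0.2929\ldots
$$

**Theorem 2.** *Assume (C1) and (C2). Let $D\to\infty$, let $w=w(D)$, and put $\Gamma=(\lambda D)^2\,(P_w(D)-P_{\min})/\kappa$.*

1. *If $w/D^2\to0$, then $\Gamma\to\Gamma_0$.*
2. *If $w/D^2\to\nu\in(0,\infty)$, then every limit point of $\Gamma_0-\Gamma$ lies between $c\min\{\sqrt\nu,1\}$ and $C\min\{\sqrt\nu,1\}$, where $c,C>0$ do not depend on $\nu$.*
3. *If $w/D^2\to\infty$, including $w=\infty$, then $\Gamma\to\Gamma_\infty$.*

*Deterministic policies attain the limits in 1 and 3. As the power decreases to $P_{\min}$, the ratio of the least causal delay to the least delay under full prediction tends to*
$$
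(\gamma_0/\gamma_\infty)^{3/2}=2.5425\ldots
$$

*Proof.* In (2), write $\eta=\kappa/L^3$ with $L=t\lambda(D-1)$. Then
$$
\Gamma=(1+o(1))\sup_{t>0}\{G_w\,t^{-2}-t^{-3}\}.
$$
By Lemmas 4 and 6, $\gamma_\infty-o(1)\le G_w\le\gamma_0+o(1)$. Together with the concavity of $J_w$, this confines the supremum to a fixed compact range of $t>0$. On this range, $\sigma^2w/L^2$ is comparable to $w/D^2$.

Since $\max_t\{\gamma t^{-2}-t^{-3}\}=4\gamma^3/27$, part 1 follows from Lemmas 6 and 8, part 2 from Lemmas 8 and 9, and part 3 from Lemma 5. Inverting parts 1 and 3 gives the ratio of delays.

Finally, take the deterministic policies of Lemma 6 or Lemma 5, with $\gamma=\gamma_0$ or $\gamma=\gamma_\infty$ respectively. Applying the lower bound at the price $k\eta$ gives
$$
L^2\langle\ell\rangle/\kappa+k\langle r\rangle/L\ge\gamma k^{2/3}-o(1)
$$
for each fixed $k>0$, with asymptotic equality at $k=1$. Hence $\langle r\rangle/L\to2\gamma/3$ and $L^2\langle\ell\rangle/\kappa\to\gamma/3$. Choosing $t$ slightly below $3/(2\gamma)$ therefore meets the delay constraint without a coin toss. ∎

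## V. Numerical Results

We evaluate the leading terms of Theorem 2 for the parameters of [10], with an unlimited buffer. The arrivals are i.i.d. on $\{0,1,2\}$ with probabilities $0.4$, $0.3$ and $0.3$. The gains are i.i.d., uniform on $(0.5,10]$ and independent of the arrivals. Also $S=2$ and $\xi(s)=2^s-1$. Then
$$
\lambda=0.9,\quad \theta=0.2620,\quad P_{\min}=0.1582,\quad \sigma^2=1.278,\quad \chi=4.600,\quad \kappa=0.1776 .
$$
The excess power is asymptotic to $0.415/D^2$ without prediction and to $0.0642/D^2$ with full prediction.

The table lists the resulting delays in slots. It also gives the horizon scale $L^2/\sigma^2$ at the causal operating point. The entries are leading-order values, not simulation results.

| Power above $P_{\min}$ | Causal delay | Delay with full prediction | Horizon scale |
|---|---|---|---|
| 1% | 16.2 | 6.4 | 68 |
| 0.1% | 51.2 | 20.1 | 684 |

## VI. Conclusion

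For stationary ergodic inputs, we expressed the optimal delay-power tradeoff under full prediction through the maximum of a random walk, and we constructed a deterministic optimal policy for each price of delay. For continuous channel states under (C1) and (C2), prediction leaves the square-root law intact and asymptotically divides the delay by at most $2.5425\ldots$. This factor is attained, and any gain at leading order requires a horizon of order at least $D^2$. The exact gain remains open for a horizon proportional to $D^2$, and for predicting the channel alone when the arrivals are random.

## References

[1] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[2] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

[3] Vineeth B. S. and U. Mukherji, "On the tradeoff of average delay and average power for fading point-to-point links with monotone policies," arXiv:1309.5686.

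[4] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351.

[5] E. Uysal-Biyikoglu, B. Prabhakar and A. El Gamal, "Energy-efficient packet transmission over a wireless link," *IEEE/ACM Trans. Netw.*, 2002.

[6] W. Chen, U. Mitra and M. J. Neely, "Energy-efficient scheduling with individual packet delay constraints over a fading channel," *Wireless Networks*, 2009.

[7] J. Spencer, M. Sudan and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, 2014.

[8] K. Xu, "Necessity of future information in admission control," *Oper. Res.*, 2015.

[9] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," *Stochastic Process. Appl.*, 2015.

[10] J. Wu and W. Chen, "Deterministic scheduling for low-latency wireless transmissions with continuous channel states," arXiv:2012.03440.

[11] P. Groeneboom and G. Jongbloed, *Nonparametric Estimation under Shape Constraints*. Cambridge University Press, 2014.

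[12] H. Chernoff, "Estimation of the mode," *Ann. Inst. Statist. Math.*, 1964.

[13] S. Janson, G. Louchard and A. Martin-Löf, "The maximum of Brownian motion with parabolic drift," *Electron. J. Probab.*, 2010.

[14] J. Kim and R. S. Randhawa, "The value of dynamic pricing in large queueing systems," *Oper. Res.*, 2018.

[15] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, 1975.

[16] P. Billingsley, *Convergence of Probability Measures*. Wiley, 1968.
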